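# On the minimizers of strictly concave splitting criteria: a short proof of the disjoint-support theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karakos et al. (2008) proved that if a distribution on a finite set is split into two distinct components so as to minimize the weighted average of a strictly concave functional, then the components have disjoint supports. This note derives their theorem, under the same hypotheses, from two applications of the definition of concavity. The proof uses no extreme points, derivatives or auxiliary lemmas.

## 1. Introduction

A decision tree is grown by splitting each node into two children, so that the average impurity of the children is as small as possible. One would like such a split never to divide a class between the children. Karakos et al. (2008, Theorem 1) established this in an idealized setting. There are finitely many class-labels, every decomposition of the node's label distribution into two distinct distributions is allowed, and the impurity is strictly concave. Their proof has two stages. With the weights of the children held fixed, an analysis of extreme points shows that at most one label is shared. An explicit decomposition involving four further distributions then removes that label.

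Related results are known for minimum impurity partitions (Burshtein et al., 1992; Coppersmith et al., 1999) and for quantizer design. The shortest argument we know in that literature regards a split as a randomized assignment of labels to children. It shows that the objective is concave on the polytope of assignments, and concludes that some vertex is optimal. See Kurkoski and Yagi (2014, Lemma 1) and Geiger and Amjad (2016, Theorem 2) for mutual information, and He et al. (2019, Lemma 1) for general concave impurities.

Two more steps are needed to obtain the theorem of Karakos et al. in this way. First, "some minimizer" must be upgraded to "every minimizer". Kurkoski and Yagi point out that strict curvature of the objective would do this, but here the objective is constant on the assignments that ignore the label. Second, those assignments, two of which are vertices, must be discarded because they are not admissible splits. Nguyen and Nguyen (2019, Theorem 1 and Lemma 2) take another route: they transfer the mass of one item between two clusters and differentiate. This presupposes differentiability, and yields a strict improvement only where the derivative is non-zero.

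In this note we make one small transfer of a shared label, once in each direction, and observe that the two resulting splits are on average strictly better than the original. The ingredients are not new. The transfer is the one used by Nguyen and Nguyen, and the inequality is a midpoint case of the concavity that they and He et al. prove. Two-sided perturbations with fixed weights appear in Lemma 1 of Karakos et al. They also appear, for sources that give no mass to hyperplanes, in Whitmeyer (2026, Lemma 3.1), who attributes the idea to Kleiner and coauthors. Our contribution is to show that this one comparison proves the whole theorem.

Section 2 fixes the notation, and Section 3 contains the theorem and its complete proof. Section 4, on which that proof does not depend, shows that the minimum is attained. It also shows that the two competing splits cannot in general be replaced by a single one chosen independently of the impurity.

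The main point is that *the weights of the children should be allowed to move*. One shared label is then enough to improve a split, and the improvement can be found arbitrarily nearby, where admissibility is automatic.

## 2. Mathematical preliminaries

Let $\mathcal Y$ be a finite set of labels. The support of a probability mass function (pmf) $Q$ on $\mathcal Y$ is $\mathcal S(Q)=\{y:Q(y)>0\}$. A real-valued function $J$ on the pmfs on $\mathcal Y$ is *strictly concave* if

$$
J(\lambda Q+(1-\lambda)R)\ \ge\ \lambda J(Q)+(1-\lambda)J(R)
$$

for all pmfs $Q,R$ and all $\lambda\in(0,1)$, with strict inequality whenever $Q\ne R$. Karakos et al. write $J(Q;W)$, where $W$ is a fixed conditional probability matrix. Since $W$ never varies, we omit it.

The admissible splits of a pmf $P_Y$ form the set

$$
\mathcal L(P_Y)=\{(Q_1,Q_2):\ Q_1\ne Q_2 \text{ are pmfs, and } \theta Q_1+(1-\theta)Q_2=P_Y \text{ for some } \theta\in(0,1)\}.
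$$

Because $Q_1\ne Q_2$, the pair determines $\theta$, which we call its *weight*. The objective is

$$
I(Q_1,Q_2)=\theta J(Q_1)+(1-\theta)J(Q_2),
$$

and $\mathcal M(P_Y)$ denotes the set of its minimizers over $\mathcal L(P_Y)$.

## 3. Justification of the splitting criterion by a transfer of mass

**Theorem 1** (Karakos et al., 2008). *Let $P_Y$ be a pmf on a finite set $\mathcal Y$ with $|\mathcal S(P_Y)|\ge2$, and let $J$ be strictly concave. Then $\mathcal S(Q_1)\cap\mathcal S(Q_2)=\emptyset$ for every $(Q_1,Q_2)\in\mathcal M(P_Y)$.*

In words, an optimal split sends each class entirely to one child.

**Remark 1.** No continuity or differentiability of $J$ is assumed. Since $t$ below can be taken arbitrarily small, the proof gives the same conclusion for every *local* minimizer of $I$ on $\mathcal L(P_Y)$.

**Remark 2.** When $J$ is the order-$\alpha$ mutual information $I_\alpha(\cdot\,;W)$, as in the application of Karakos et al., strict concavity is a condition on $W$. It fails, for instance, if two rows of $W$ coincide. As in the original theorem, it is a hypothesis here.

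**Proof of Theorem 1.** Let $(Q_1,Q_2)\in\mathcal L(P_Y)$ have weight $\theta$, and suppose that a label $y$ lies in both supports. Let $\delta$ be the point mass at $y$. Move an amount $t$ of this label from the second child to the first:

$$
Q_1^{t}=\frac{\theta Q_1+t\delta}{\theta+t},\qquad
Q_2^{t}=\frac{(1-\theta)Q_2-t\delta}{1-\theta-t}. \tag{1}
$$

Since $Q_1(y),Q_2(y)>0$ and $Q_1\ne Q_2$, these are distinct pmfs for all real $t$ near $0$. Their numerators add up to $P_Y$, so they form a pair in $\mathcal L(P_Y)$ of weight $\theta+t$. Fix $t>0$ small enough that this holds for both $t$ and $-t$.

By (1), $Q_1$ is the mixture of $Q_1^{t}$ and $Q_1^{-t}$ in the ratio $(\theta+t):(\theta-t)$. Likewise, $Q_2$ is the mixture of $Q_2^{t}$ and $Q_2^{-t}$ in the ratio $(1-\theta-t):(1-\theta+t)$. Concavity gives

$$
\begin{aligned}
2\theta\,J(Q_1)&\ \ge\ (\theta+t)\,J(Q_1^{t})+(\theta-t)\,J(Q_1^{-t}),\\
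2(1-\theta)\,J(Q_2)&\ \ge\ (1-\theta-t)\,J(Q_2^{t})+(1-\theta+t)\,J(Q_2^{-t}).
\end{aligned}
$$

As $Q_1\ne Q_2$, some $Q_i$ is positive at a label other than $y$. At that label $Q_i^{t}$ and $Q_i^{-t}$ differ, by (1), so the $i$th inequality is strict. Adding the two inequalities,

$$
2\,I(Q_1,Q_2)\ >\ I(Q_1^{t},Q_2^{t})+I(Q_1^{-t},Q_2^{-t}).
$$

One of the two new pairs is therefore strictly better than $(Q_1,Q_2)$, and so $(Q_1,Q_2)\notin\mathcal M(P_Y)$. ∎

## 4. Attainment of the minimum and the number of competitors

Theorem 1 describes the minimizers without asserting that there are any. For completeness we show that there are, by continuing the transfer (1) as far as it will go. This is the familiar vertex argument, carried out one label at a time.

**Proposition 1.** *Under the hypotheses of Theorem 1, $\mathcal M(P_Y)\neq\emptyset$.*

**Proof.** The pairs in $\mathcal L(P_Y)$ with disjoint supports are obtained by conditioning $P_Y$ on a non-empty proper subset of $\mathcal S(P_Y)$ and on its complement. There are finitely many of them, and at least one because $|\mathcal S(P_Y)|\ge2$. It therefore suffices to replace any pair $(Q_1,Q_2)\in\mathcal L(P_Y)$ that shares a label $y$ by an admissible pair with one shared label fewer and no larger value of $I$. Iterating this step shows that the best pair with disjoint supports is a minimizer.

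Put $a=\theta Q_1(y)>0$ and $b=(1-\theta)Q_2(y)>0$. For $-a\le t\le b$, the numerators in (1) are non-negative vectors whose entries sum to the respective denominators. For such $t$, set

$$
\Phi(t)=(\theta+t)J(Q_1^t)+(1-\theta-t)J(Q_2^t),
$$

omitting a term whose coefficient is zero. Concavity, applied to the identities

$$
\begin{aligned}
(a+b)\,\theta Q_1&=b\,[\theta Q_1-a\delta]+a\,[\theta Q_1+b\delta],\\
(a+b)(1-\theta)Q_2&=b\,[(1-\theta)Q_2+a\delta]+a\,[(1-\theta)Q_2-b\delta],
\end{aligned}
$$

gives $(a+b)\Phi(0)\ge b\,\Phi(-a)+a\,\Phi(b)$. Hence $\Phi(s)\le\Phi(0)=I(Q_1,Q_2)$ for some $s\in\{-a,b\}$.

Neither $\theta+s$ nor $1-\theta-s$ is zero, for otherwise $\Phi(s)=J(P_Y)$, which exceeds $I(Q_1,Q_2)$ by strict concavity. Exactly one of $Q_1^s,Q_2^s$ is positive at $y$, so they are distinct and form a pair in $\mathcal L(P_Y)$. Away from $y$, both supports are unchanged. ∎

The proof of Theorem 1 compares a split with two competitors that do not depend on $J$. The next example shows that one such competitor would not be enough.

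**Proposition 2.** *Let $P_Y=(\frac13,\frac13,\frac13)$, $Q_1=(\frac13,\frac23,0)$ and $Q_2=(\frac13,0,\frac23)$. If $(R_1,R_2)\in\mathcal L(P_Y)$ satisfies $I(R_1,R_2)\le I(Q_1,Q_2)$ for every strictly concave $J$, then $\{R_1,R_2\}=\{Q_1,Q_2\}$.*

**Proof.** Let $d(Q)$ be the Euclidean distance from $Q$ to the segment $[R_1,R_2]$; this is a convex function of $Q$. For each $\eta>0$, the function $J(Q)=-d(Q)-\eta\|Q\|_2^2$ is strictly concave, so

$$
-\eta\ \le\ I(R_1,R_2)\ \le\ I(Q_1,Q_2)\ \le\ -\tfrac12\bigl(d(Q_1)+d(Q_2)\bigr).
$$

Letting $\eta\to0$ shows that $[R_1,R_2]$ contains $Q_1$ and $Q_2$. The line through $Q_1$ and $Q_2$ meets the probability simplex exactly in $[Q_1,Q_2]$, so the two segments coincide. ∎
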